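# EPSILON-DESCENT WITH NONSUMMABLE ERRORS: CRITICALITY WITHOUT BOUNDED ITERATES FOR DEFINABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abstract epsilon-descent algorithm of Castillo Ventura and Papa Quiroz [*RAIRO-Oper. Res.* **58** (2024) 3417–3438] allows summable errors $\epsilon_k$ in the descent condition and errors $\beta_k\to0$ in the optimality condition. We show that summability can be weakened, with no boundedness assumption on the iterates, when the objective on $\mathbb R^n$ is definable, lower semicontinuous and continuous on its domain. Suppose that both errors tend to zero, and let $\omega$ be the upper limit of $\sum\epsilon_k$ over windows of indices on which $\sum (k+k^2\beta_k^2)^{-1}\le1$. If $\omega$ is below a positive constant depending on the objective and on the two constants of the algorithm, every accumulation point in the domain is critical. For nonincreasing errors, $\omega=0$ is necessary and sufficient for this conclusion to hold for all such objectives. It is already necessary for cubic polynomials in four variables.

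**Mathematics Subject Classification.** 90C26, 65K05, 14P10.

**Keywords.** Nonconvex optimization, descent methods, nonsummable errors, definable functions, asymptotic critical values.

## 1. Introduction

A basic requirement on a method for nonconvex minimization is that its accumulation points be critical. When the subproblems are solved inexactly, one would like to know how slowly the tolerances may decrease before this property is lost. We study this question without assuming that the iterates are bounded, since for noncoercive objectives boundedness is seldom known in advance.

Attouch *et al.* [1] described a large family of methods by a sufficient descent condition and a relative error condition. Frankel *et al.* [7] carried this scheme to Hilbert spaces and allowed an additive error in the second condition.

Castillo Ventura and Papa Quiroz [5] allowed errors in both. For a function $g:H\to\mathbb R\cup\{+\infty\}$ on a real Hilbert space and constants $\theta,\kappa>0$, their algorithm produces points such that, for $k\ge1$,

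$$g(x^{k})+\theta\|x^{k}-x^{k-1}\|^2\le g(x^{k-1})+\epsilon_{k},\tag{1}$$

$$\|v^{k}\|\le\kappa\|x^{k}-x^{k-1}\|+\beta_{k}\quad\text{for some }v^{k}\in\partial_{\epsilon_{k}}g(x^{k}).\tag{2}$$

Their main result [5, Thm. 5.1] concerns a lower semicontinuous $g$ that is continuous on its domain. It states that accumulation points are generalized critical points when $\sum\epsilon_k<+\infty$ and $\beta_k\to0$. It does not assume that the sequence is bounded.

Other analyses that avoid boundedness, such as those of Bertsekas and Tsitsiklis [3] and Qiu *et al.* [17], also rest on a descent inequality with summable errors. Summability conditions are likewise used by Sun *et al.* [18] and by Mordukhovich and Pérez-Aros [16] to obtain convergence of the whole sequence.

Nonsummable errors have been treated through Sard-type theorems by Benaïm *et al.* [2], Tadić and Doucet [19] and Bolte *et al.* [4]. These results need bounded iterates, or assumptions that imply boundedness. For nonmonotone line searches, Grapiglia and Sachs [8] allow nonsummable errors and bound the number of iterations needed to find one approximately critical point. We know of no earlier result that determines which errors are admissible in (1)–(2), for semialgebraic objectives, when the sequence may be unbounded.

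Our answer is expressed by the number

$$\omega:=\lim_{p_0\to\infty}\ \sup\left\{\sum_{k=p}^q\epsilon_k:\ p_0\le p\le q,\ \ \sum_{k=p}^q\frac1{k+k^2\beta_k^2}\le1\right\}\in[0,+\infty].\tag{3}$$

It vanishes whenever $\{\epsilon_k\}$ is summable. It also vanishes, for example, when $\epsilon_k=o(1/k)$ and $\beta_k=O(1/\sqrt k)$.

Throughout, $g$ is proper and lower semicontinuous and $\epsilon_k,\beta_k\to0$. We prove the following.

(a) Let $g$ be definable on $\mathbb R^n$ and continuous on its domain. There is $\omega_0(g,\theta,\kappa)>0$ such that, if $\omega<\omega_0$, every accumulation point $\bar x\in\operatorname{dom}g$ satisfies $0\in\partial g(\bar x)$ (Thm. 6.1). No coercivity, lower bound or Lipschitz condition is needed.

(b) In a Hilbert space, the corresponding statement with generalized critical points holds when $g$ has finitely many asymptotic critical values. If $\omega=0$, it suffices that these values form a set with empty interior (Thms. 5.1 and 5.2, Cor. 5.1).

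(c) For nonincreasing errors and arbitrary $\theta,\kappa$, the conclusion of (a) holds for all such definable functions if and only if $\omega=0$. If $\omega>0$, it fails for a cubic polynomial on $\mathbb R^4$, for a polynomial on $\mathbb R^3$, and for a bounded semialgebraic function on $\mathbb R^2$ with Lipschitz gradient (Cor. 7.1).

(d) The degree in the first of these examples and the dimensions in the other two cannot be lowered (Prop. 6.2).

(e) For the gradient method with a constant step below $2/L$, on a definable function with $L$-Lipschitz gradient, errors of norm $c/\sqrt k$ are admissible when $c$ is small enough. No single $c>0$ works for all such functions (Cor. 6.1, Prop. 7.1).

Section 2 fixes the notation, and Section 3 states the algorithm and examines $\omega$. Section 4 lists methods covered by the algorithm. Section 5 contains the analysis in Hilbert spaces, which Section 6 applies to definable functions. Section 7 proves necessity, and Section 8 concludes.

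## 2. Basic concepts

Let $H$ be a real Hilbert space and let $g:H\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. The Lebesgue measure of $S\subset\mathbb R$ is written $|S|$.

### 2.1. Subdifferentials and critical values

**Definition 2.1** ([5, 12])**.** Let $x\in\operatorname{dom}g$ and $\epsilon\ge0$.

(a) $\hat\partial_\epsilon g(x)$ is the set of $w\in H$ with $\liminf_{z\to x}\dfrac{g(z)-g(x)-\langle w,z-x\rangle}{\|z-x\|}\ge-\epsilon$.

(b) $\partial_\epsilon g(x)$ is the set of weak limits of sequences $w^l\in\hat\partial_\epsilon g(x^l)$ with $x^l\to x$ and $g(x^l)\to g(x)$. The limiting subdifferential is $\partial g:=\partial_0g$.

(c) $\bar\partial g(x)$ is the set of weak limits of sequences $w^l\in\partial_{\epsilon_l}g(x^l)$ with $x^l\to x$, $g(x^l)\to g(x)$ and $\epsilon_l\to0$.

These sets are empty outside $\operatorname{dom}g$. A point $x$ is *critical* if $0\in\partial g(x)$, and *generalized critical* if $0\in\bar\partial g(x)$.

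**Proposition 2.1** ([15], Thm. 1.89)**.** *If $H=\mathbb R^n$, then $\partial g(x)$ is the set of limits of sequences $w^l\in\hat\partial_{\epsilon_l}g(x^l)$ with $x^l\to x$, $g(x^l)\to g(x)$ and $\epsilon_l\to0$.*

By a diagonal argument, it follows that $\bar\partial g=\partial g$ in $\mathbb R^n$.

**Definition 2.2.** A real number $t$ is an *asymptotic critical value* of $g$ if there are $z^j\in H$, $\eta_j\ge0$ and $w^j\in\partial_{\eta_j}g(z^j)$ with

$$g(z^j)\to t,\qquad(1+\|z^j\|)(\|w^j\|+\eta_j)\to0.$$

The set of these values is denoted by $K(g)$. The larger set obtained by deleting the factor $1+\|z^j\|$ is denoted by $P(g)$.

Both sets are closed. For smooth functions, they consist of the critical values together with the levels at which the classical conditions of Malgrange and of Fedoryuk, respectively, fail; see [13].

**Remark 2.1.** If a compact interval $[a,b]$ does not meet $K(g)$, there is $\delta>0$ such that

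$$(1+\|x\|)(\|v\|+\epsilon)\ge3\delta\quad\text{whenever }v\in\partial_\epsilon g(x)\text{ and }a-\delta\le g(x)\le b.\tag{4}$$

Otherwise, letting $\delta\to0$ and passing to a subsequence would give a point of $K(g)$ in $[a,b]$.

### 2.2. Definable functions

"Definable" refers to an o-minimal structure on the real field. Semialgebraic functions are definable, as are functions built from them by composition with exponentials and logarithms. Sets described by first-order formulas in definable data are definable.

**Proposition 2.2** ([20], Chs. 3, 6 and 7)**.**

(i) *A definable subset of $\mathbb R$ is a finite union of points and intervals.*

(ii) *A definable family of nonempty sets has a definable selection.*

(iii) *For a definable family of real functions of one variable there is $N$ such that the domain of each member splits into at most $N$ points and open intervals, the member being $C^1$ and monotone on each interval.*

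## 3. Abstract epsilon-descent algorithm with nonsummable errors

**Algorithm 1.**

**Step 0:** Fix $x^0\in\operatorname{dom}g$, constants $\theta,\kappa>0$, and nonnegative sequences $\epsilon_k\to0$ and $\beta_k\to0$. Set $k=1$.

**Step 1:** Find $x^k$ and $v^k$ satisfying (1) and (2).

**Step 2:** Increase $k$ by one and repeat Step 1.

A sequence generated in this way is called a *run*. We omit the stopping test of [5], because only infinite sequences are of interest here; see also Remark 7.1. We write

$$g_k:=g(x^k),\qquad d_k:=\|x^k-x^{k-1}\|,\qquad r_k:=1+\|x^k\|,\qquad h_k:=\frac1{k+k^2\beta_k^2}.$$

A *window* $W$ is a finite set of consecutive indices. Its *weight* is $h(W):=\sum_{k\in W}h_k$ and its *mass* is $\epsilon(W):=\sum_{k\in W}\epsilon_k$. A statement holds for *late* windows if it holds whenever $\min W$ is large enough.

**Lemma 3.1.** *Let $0<\iota\le1$. A late window $W$ splits into at most $1+2h(W)/\iota$ windows of weight at most $\iota$. Consequently, if $\omega<\omega_0$, every late window satisfies*

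$$\epsilon(W)\le\omega_0\,(1+2h(W)).\tag{5}$$

*Proof.* In a late window $h_k\le\iota/2$. Cut $W$, from left to right, into maximal windows of weight at most $\iota$. All but the last have weight greater than $\iota/2$. Taking $\iota=1$ and using (3) gives (5). □

**Remark 3.1.** The following facts are read off from (3).

(i) If $\sum\epsilon_k<+\infty$, then $\omega=0$. The converse holds when $\sum h_k<+\infty$, for instance when $\beta_k=k^{-b}$ with $0<b<1/2$.

(ii) We always have $\omega\le\limsup_k\epsilon_k/h_k=\limsup_kk\epsilon_k(1+k\beta_k^2)$.

(iii) If $\beta_k=O(1/\sqrt k)$, then $h_k$ is comparable to $1/k$. Hence $\omega=0$ if and only if $\sum_{k<i\le2k}\epsilon_i\to0$. For nonincreasing $\{\epsilon_k\}$ this means $k\epsilon_k\to0$.

(iv) If $\epsilon_k=k^{-1}(\log k)^{-a}$ and $\beta_k=k^{-1/2}(\log k)^b$ for large $k$, with $a,b\ge0$, then $\omega=0$ if and only if $a>\min\{1,2b\}$.

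Some assumption on $g$ is unavoidable once summability is dropped.

**Example 3.1.** Let $\sum\epsilon_k=+\infty$. On $\mathbb R$, let $g$ equal $4\theta x^2$ for $x\le0$, $4\theta$ times the Cantor function on $[0,1]$, and $4\theta$ for $x\ge1$. This function is continuous, and every $x\ge0$ is critical.

Starting from $0$, move to the right in $[0,1]$ as far as (1) permits at each step. Steps with equality in (1) consume a total error of at most $5\theta$, so the point $1$ is reached. Then move to $-\eta$, where $\eta=\min\{1/2,\kappa/(8\theta)\}$, and back to $0$. These two steps satisfy (1) and (2) without errors. Repeating the cycle makes the noncritical point $-\eta$ an accumulation point.

## 4. Algorithms with epsilon-descent property

### 4.1. Inexact gradient method

Suppose that $\nabla g$ is $L$-Lipschitz and $0<\alpha<2/L$. Consider

$$x^{k}=x^{k-1}-\alpha\nabla g(x^{k-1})+e^{k},\qquad e^k\to0.\tag{6}$$

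Put $\theta=\frac12(\frac1\alpha-\frac L2)$ and $\kappa=L+\frac1\alpha$. The descent lemma and (6) give

$$g_k\le g_{k-1}-2\theta d_k^2+\frac{\|e^k\|d_k}{\alpha},\qquad\|\nabla g(x^k)\|\le\kappa d_k+\frac{\|e^k\|}\alpha.$$

By Young's inequality, (6) is a run with $\epsilon_k=\|e^k\|^2/(4\theta\alpha^2)$ and $\beta_k=\|e^k\|/\alpha$. If $c=\limsup_k\sqrt k\,\|e^k\|$, Remark 3.1(ii) yields

$$\omega\le\frac{c^2}{4\theta\alpha^2}\Big(1+\frac{c^2}{\alpha^2}\Big).\tag{7}$$

### 4.2. Inexact proximal and forward–backward methods

Sections 4.2.1 and 4.3 of [5] show that Algorithms 3 and 5 of that paper satisfy (1) and (2) with $\beta_k=0$. Those computations do not use the summability of $\{\epsilon_k\}$. With $\epsilon_k\to0$ in its place, both methods therefore generate runs, and

$$\omega\le\limsup_kk\epsilon_k.\tag{8}$$

## 5. Convergence analysis

By (4), a run can take short steps at a level outside $K(g)$ only when it is far from the origin. By (1), moving far from the origin uses up part of the available error. We combine the two effects in the quantities

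$$E_k:=g_k+\frac{\theta r_k^2}{8k},\qquad D_k:=d_k^2+\frac{r_k^2}{k^2}.$$

The correction term in $E_k$ is modelled on the telescoping proof of Hardy's inequality [10, Thm. 326]. Put $\ell^-:=\liminf_kE_k$ and $\ell^+:=\limsup_kE_k$, both in $[-\infty,+\infty]$.

**Lemma 5.1.** *Every run satisfies $E_k-E_{k-1}\le\epsilon_k-\frac\theta{16}D_k$ for $k\ge2$.*

*Proof.* Since $|r_k-r_{k-1}|\le d_k$, we have $r_{k-1}^2\ge r_k^2-2r_kd_k$. Hence

$$\frac{r_k^2}k-\frac{r_{k-1}^2}{k-1}\le\frac k{k-1}\Big(\frac{2r_kd_k}k-\frac{r_k^2}{k^2}\Big)\le\frac k{k-1}\Big(2d_k^2-\frac{r_k^2}{2k^2}\Big)\le4d_k^2-\frac{r_k^2}{2k^2}.$$

Multiply by $\theta/8$ and add (1). □

**Proposition 5.1.** *Let $a<b$ and $[a,b]\cap K(g)=\emptyset$. There is $\omega_0>0$, depending only on $g,\theta,\kappa,a,b$, such that no run with $\omega<\omega_0$ satisfies both $\ell^-<a$ and $\ell^+>b$.*

*Proof.* Take $\delta$ from (4). Let $k\ge2$ satisfy $\epsilon_k\le1$ and $E_k\in[a,b]$.

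If $g_k<a-\delta$, then $\theta r_k^2/(8k)>\delta$, so $D_k\ge8\delta/(\theta k)$. Otherwise $g_k\in[a-\delta,b]$, and (2) and (4) give $r_k(\kappa d_k+\beta_k+\epsilon_k)\ge3\delta$. One of three cases then occurs.

- If $\kappa r_kd_k\ge\delta$, then $D_k\ge2r_kd_k/k\ge2\delta/(\kappa k)$.
- If $r_k\beta_k\ge\delta$, then $D_k\ge\delta^2/(k^2\beta_k^2)$.
- If $r_k\epsilon_k\ge\delta$, then $D_k+\epsilon_k\ge r_k^2/k^2+\epsilon_k^2\ge2\delta/k$.

In all cases $\frac\theta{16}D_k+\epsilon_k\ge ch_k$, with $c>0$ depending only on $\delta,\theta,\kappa$. By Lemma 5.1,

$$E_k-E_{k-1}\le2\epsilon_k-ch_k\quad\text{for all large }k\text{ with }E_k\in[a,b].\tag{9}$$

Set $\omega_0=\frac14\min\{c,b-a\}$, and suppose that $\omega<\omega_0$, $\ell^-<a$ and $\ell^+>b$. There are arbitrarily large $p<q$ such that $E_p\le a$, $E_q\ge b$, and $a<E_k<b$ on $W=\{p+1,\dots,q-1\}$. Apply (9) on $W$, Lemma 5.1 at $q$, and then (5):

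$$b-a\le\epsilon_q+2\epsilon(W)-ch(W)\le\epsilon_q+2\omega_0+(4\omega_0-c)h(W)\le\epsilon_q+\frac{b-a}2.$$

This contradicts $\epsilon_q\to0$. □

We call a sequence of indices $k_j\to\infty$ *confined* if $\{x^{k_j}\}$ and $\{g_{k_j}\}$ are bounded. Along a confined sequence, $E_{k_j}-g_{k_j}\to0$.

**Theorem 5.1.** *Suppose that $K(g)$ has empty interior and $\omega=0$. If a run has a confined sequence of indices, then $\{g_k\}$ converges to a real number, $d_k\to0$, $v^k\to0$ and $\|x^k\|=o(\sqrt k)$.*

*Proof.* Since $K(g)$ is closed, every nonempty open interval contains a nondegenerate compact interval disjoint from $K(g)$. Proposition 5.1 therefore gives $\ell^-=\ell^+$. The confined sequence shows that this limit is finite.

The window $\{k+1,\dots,2k\}$ has weight at most $1$, so its mass tends to zero. Summing Lemma 5.1 over it gives

$$s_k:=\sum_{k<i\le2k}D_i\to0.$$

In particular $d_k\to0$, and $v^k\to0$ by (2).

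Some $i$ in this window has $D_i\le s_k/k$, so $r_i\le2\sqrt{ks_k}$. By the Cauchy–Schwarz inequality,

$$r_k\le r_i+\sum_{k<l\le2k}d_l\le3\sqrt{ks_k}.$$

Thus $r_k^2/k\to0$, and $\{g_k\}$ has the same limit as $\{E_k\}$. □

For positive $\omega$, Proposition 5.1 no longer applies to arbitrarily short intervals. We also need to know that a run crosses an interval disjoint from $K(g)$ quickly when it is near the origin.

**Lemma 5.2.** *Consider a run, an interval $[a,b]$ disjoint from $K(g)$, and $R\ge1$. There are $R'\ge R$, $\eta>0$ and $k_0\ge1$ with the following property. If $k_0\le p\le q$, if $g_k\in[a,b]$ for $p\le k\le q$, and if $r_i\le R$ for some $i\in[p,q]$, then*

$$r_k\le R'\quad\text{and}\quad g_k\le g_{k-1}-\eta\qquad\text{for }p\le k\le q.$$

*Proof.* Take $\delta$ from (4) and put

$$\bar d=\sqrt{\frac{b-a+1}\theta},\qquad V=\frac{2\kappa(1+\bar d)(b-a)}{\theta\delta},\qquad R'=Re^V.$$

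By (2), (4) and $\epsilon_k,\beta_k\to0$, we can choose $k_0$ with two properties. First, $\epsilon_k\le1$ for $k\ge k_0$. Second, every $k\ge k_0$ with $g_k\in[a,b]$ and $r_k\le R'+\bar d$ satisfies $d_k\ge\delta/(\kappa r_k)$ and $\epsilon_k\le\theta d_k^2/2$. For these $k$,

$$g_{k-1}-g_k\ge\frac\theta2d_k^2\ge\frac{\theta\delta}{2\kappa}\,\frac{d_k}{r_k}.\tag{10}$$

For $p<k\le q$, inequality (1) gives $d_k\le\bar d$. Hence $r_k\le(1+\bar d)r_{k-1}$ and

$$|\log r_k-\log r_{k-1}|\le(1+\bar d)\frac{d_k}{r_k}.\tag{11}$$

Suppose that $r_l>R'$ for some $l\in[p,q]$, and take such an $l$ closest to $i$. Then $r_k\le R'+\bar d$ for all $k$ between $i$ and $l$, both included. Summing (10) and (11) over the steps between them gives $|\log r_l-\log r_i|\le V$. So $r_l\le R'$, a contradiction.

The second assertion now follows from (10), with $\eta=\frac\theta2\big(\delta/(\kappa R')\big)^2$. □

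**Theorem 5.2.** *Suppose that $K(g)$ is finite. There is $\omega_0=\omega_0(g,\theta,\kappa)>0$ such that every run with $\omega<\omega_0$ has the following property. Along each confined sequence of indices, $d_{k_j}\to0$, $v^{k_j}\to0$, and $g_{k_j}$ converges to an element of $K(g)$ that is the same for all confined sequences of the run.*

*Proof.* Choose a nondegenerate compact interval in each of the finitely many components of $\mathbb R\setminus K(g)$. Let $\omega_0$ be the least of the corresponding constants of Proposition 5.1. If $\omega<\omega_0$, then

$$\text{no component of }\mathbb R\setminus K(g)\text{ is contained in }[\ell^-,\ell^+].\tag{12}$$

(i) Let $\{k_j\}$ be confined, with $g_{k_j}\to t$. We claim that $t\in K(g)$. Otherwise, take any $a<t<b$ such that $[a,b]$ lies in the component of $t$, and apply Lemma 5.2 with $R=\sup_jr_{k_j}$.

For large $j$, consider the maximal interval of indices $k\ge k_0$ that contains $k_j$ and on which $g_k\in[a,b]$. By the lemma it has at most $1+(b-a)/\eta$ elements. Call it $[p,q]$; then $p\to\infty$ as $j\to\infty$. Since $g_{p-1}>g_p$, maximality gives $g_{p-1}>b$ for large $j$. Hence $\ell^+\ge b$.

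Also $g_{q+1}\le g_{k_j}+\epsilon_{q+1}<b$ for large $j$, so $g_{q+1}<a$. From $r_{q+1}\le R'+d_{q+1}$ and $\theta d_{q+1}^2\le b+1-g_{q+1}$ we get

$$E_{q+1}\le\Big(1-\frac1{4(q+1)}\Big)g_{q+1}+\frac{\theta R'^2+b+1}{4(q+1)}\le a+o(1).$$

Hence $\ell^-\le a$. As $a$ and $b$ were arbitrary, the component of $t$ lies in $[\ell^-,\ell^+]$, contrary to (12). This proves the claim.

(ii) Every limit $t$ as in (i) belongs to $K(g)\cap[\ell^-,\ell^+]$. By (12), this set has at most one element. So $g_{k_j}$ tends to one and the same $t\in K(g)$ along all confined sequences.

(iii) Let $\{k_j\}$ be confined. If $\ell^+=+\infty$, then $[\ell^-,\ell^+]$ contains $(t,+\infty)$, and hence a component, contrary to (12). Thus $\{g_k\}$ is bounded above. By (1), $\{g_{k_j-1}\}$ is bounded below and $\{d_{k_j}\}$ is bounded, so $\{k_j-1\}$ is confined too. By (ii),

$$\theta d_{k_j}^2\le g_{k_j-1}-g_{k_j}+\epsilon_{k_j}\to0,$$

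and (2) gives $v^{k_j}\to0$. □

**Corollary 5.1.** *Suppose that $K(g)$ has empty interior and $\omega=0$, or that $K(g)$ is finite and $\omega<\omega_0(g,\theta,\kappa)$. If $x^{k_j}\to\bar x\in\operatorname{dom}g$ and $g(x^{k_j})\to g(\bar x)$, then $0\in\bar\partial g(\bar x)$. In particular, if $g$ is continuous on its domain, every accumulation point in $\operatorname{dom}g$ is generalized critical.*

*Proof.* The sequence $\{k_j\}$ is confined, so $v^{k_j}\to0$. Apply Definition 2.1(c). □

**Remark 5.1.** Accumulation points automatically lie in $\operatorname{dom}g$ if this set is closed. The same is true if $\{g_k\}$ is bounded above, as it is for summable errors.

## 6. Abstract epsilon-descent algorithm for definable functions

The finiteness of the set of asymptotic critical values is due to Kurdyka *et al.* [13] for smooth semialgebraic functions and to D'Acunto [6] for smooth definable ones. Ioffe [11] gave a set-valued version. We include a proof of the form needed here.

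**Proposition 6.1.** *If $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and definable, then $K(g)$ is finite.*

*Proof.* The slope $|\nabla g|(x):=\limsup_{z\to x}(g(x)-g(z))_+/\|x-z\|$ is definable on $\operatorname{dom}g$. If $w\in\hat\partial_\epsilon g(x)$, then $|\nabla g|(x)\le\|w\|+\epsilon$. Hence $K(g)$ is contained in the definable set $K'$ of finite limits of values $g(z^j)$ with $(1+\|z^j\|)|\nabla g|(z^j)\to0$. It suffices to show that $K'$ contains no open interval.

For $\tau,R>0$ put

$$S(\tau,R):=\{g(x):x\in\operatorname{dom}g,\ \|x\|\le R,\ |\nabla g|(x)\le\tau/R\}.$$

For $t\in S(\tau,R)$ select a corresponding point $x(t)$, definably in $(t,\tau,R)$. Since $g(x(t))=t$, the definition of the slope gives $1\le(\tau/R)\|x'(t)\|$ on the open intervals where $x(\cdot)$ is $C^1$. By Proposition 2.2(iii), $\int\|x'(t)\|\,dt\le2nNR$, with $N$ independent of $\tau$ and $R$. Therefore $|S(\tau,R)|\le2nN\tau$.

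Suppose that $K'$ contains a nonempty open interval $I$. For each $j$, the definable set $\{g(x):(1+\|x\|)|\nabla g|(x)\le1/j\}$ is dense in $I$, so it omits only finitely many points of $I$. Thus, for all but countably many $t\in I$, there are points $z^j$ with

$$g(z^j)=t,\qquad(1+\|z^j\|)|\nabla g|(z^j)\le1/j.$$

Fix $\tau>0$. For such a $t$ and $j\ge1/\tau$, we have $t\in S(\tau,\tau j(1+\|z^j\|))$. The definable set $\{R:t\in S(\tau,R)\}$ is therefore unbounded, so it contains a half-line. Fatou's lemma, as $R\to\infty$ through the integers, gives $|I|\le2nN\tau$. This is false for small $\tau$. □

**Theorem 6.1.** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, definable and continuous on its domain. There is $\omega_0=\omega_0(g,\theta,\kappa)>0$ such that, for every run with $\omega<\omega_0$, each accumulation point $\bar x\in\operatorname{dom}g$ satisfies $0\in\partial g(\bar x)$, and $g$ takes the same value at all these points. If $\omega=0$ and such a point exists, then $g(x^k)\to g(\bar x)$ and $v^k\to0$ along the whole sequence.*

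*Proof.* The set $K(g)$ is finite by Proposition 6.1. Apply Theorems 5.1 and 5.2, Corollary 5.1, and the equality $\bar\partial g=\partial g$. □

**Corollary 6.1.** *Let $g$ be as in Theorem 6.1, and consider one of the methods of Section 4, with its assumptions on $g$ and with fixed parameters. There is $c>0$ such that all accumulation points in $\operatorname{dom}g$ are critical, provided that*

(i) *$\limsup_k\sqrt k\,\|e^k\|<c$, for the gradient method (6);*

(ii) *$\limsup_kk\epsilon_k<c$, for the proximal and forward–backward methods.*

*Proof.* Combine Theorem 6.1 with (7) and (8). □

**Remark 6.1.** Theorem 5.2 also applies, in any Hilbert space, to $g(x)=F(\|x\|^2,\langle a_1,x\rangle,\dots,\langle a_n,x\rangle)$ with $F$ definable and $C^1$. Indeed, there is a subspace $H_0$ of dimension at most $n+1$, containing the $a_i$, into which every point can be moved by an orthogonal map fixing the $a_i$. Since $\nabla g(H_0)\subset H_0$, the set $K(g)=K(g|_{H_0})$ is finite.

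In a few classes no restriction on $\omega$ is needed. The level-crossing argument below is standard; compare [2, 4]. The property of $P(g)$ used in case (iii) goes back to Hà [9].

**Proposition 6.2.** *Let $g$ be as in Theorem 6.1. For any value of $\omega$, every accumulation point of a run in $\operatorname{dom}g$ is critical in each of these cases:* (i) *$n=1$;* (ii) *$g$ is a polynomial of degree at most two;* (iii) *$g$ is a polynomial in two variables;* (iv) *the run is bounded.*

*Proof.* Suppose that $\liminf_kg_k<t<\limsup_kg_k$. Infinitely many $k$ satisfy $g_{k-1}<t\le g_k$. For them $g_k\le t+\epsilon_k$ and $\theta d_k^2\le\epsilon_k$. Hence $t\in P(g)$, and $t\in K(g)$ if the run is bounded.

So if the relevant set has empty interior, $\{g_k\}$ has a limit. This limit is finite when there is an accumulation point in the domain, and then $d_k\to0$ and $v^k\to0$. This proves (iv). In the other cases we check that $P(g)$ has empty interior.

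In case (i), $P(g)\setminus K(g)$ can contain only the limits of $g$ at $\pm\infty$. In case (ii), diagonalizing the quadratic part shows that $P(g)$ has at most one point.

In case (iii), let $g$ have degree $d\ge1$. After a linear change of variables and a scaling, $g(x,y)$ is monic of degree $d$ in $y$. For fixed $x$, each real $y$ with $|g(x,y)|\le T$ lies within $T^{1/d}$ of a complex root of $g(x,\cdot)$. Therefore the set

$$S'(\tau,R):=[-T,T]\cap\{g(x,y):|x|=R,\ |\partial_yg(x,y)|\le\tau\}$$

has measure at most $4dT^{1/d}\tau$.

Suppose that $P(g)$ contains a nonempty open interval $I$. We may take $I\subset[-T,T]$ and disjoint from $K(g)$. As in Proposition 6.1, for all but countably many $t\in I$ the level set $\{g=t\}$ contains a sequence along which $\nabla g\to0$. This sequence is unbounded because $t\notin K(g)$, and its first coordinate is unbounded because $g$ is monic in $y$. Hence $t\in S'(\tau,R)$ for all large $R$. Fatou's lemma gives $|I|\le4dT^{1/d}\tau$ for every $\tau>0$, which is impossible. □

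## 7. Necessity of the condition on the errors

We now construct runs that leave a bounded region along a curve of critical points, climb far from the origin, and return along a second such curve at a higher level. Fix $\theta,\kappa>0$ and put $\phi(u):=3u^2-2u^3$. This is an increasing bijection of $[0,1]$. On this interval, $\phi'(u)=6u(1-u)$ is concave and

$$\min\{\phi,1-\phi\}\le\phi'\le\tfrac32,\qquad\phi(u)\ge u^2,\qquad1-\phi(u)\ge(1-u)^2.\tag{13}$$

**Definition 7.1.** A $C^1$ function $f:\mathbb R^n\to\mathbb R$ *has a ramp* if there are $M\ge1$ and $X:[0,1]\times[1,+\infty)\to\mathbb R^n$ such that

$$f(X(u,R))=\phi(u),\qquad\|\nabla f(X(u,R))\|\le\frac{M\phi'(u)}R,\tag{14}$$

$$|R-R'|\le\|X(u,R)-X(u',R')\|\le M\big(|R-R'|+\max\{R,R'\}\,|u-u'|\big).\tag{15}$$

**Example 7.1.** Each of the following functions has a ramp.

(a) The cubic $f(s,x,y,z)=\phi(s)+z(y-sx)$, with $X=(u,R,uR,\phi'(u)/R)$. Here $\nabla f(X)=\frac{\phi'(u)}R(0,-u,1,0)$.

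(b) The polynomial $f(x,y,z)=\phi(yz)-yz\,\phi'(yz)(xz-1)$, with $X=(R,uR,1/R)$. Here $\nabla f(X)=\frac{\phi'(u)}R(-u,1,0)$.

(c) The function $f(x,y)=\bar\phi\big(y/\sqrt{1+x^2}\big)$, where $\bar\phi$ extends $\phi|_{[0,1]}$ by $0$ on the left and by $1$ on the right. Take $X=(R-1,u\sigma)$ with $\sigma=\sqrt{1+(R-1)^2}\in[R/\sqrt2,R]$. Here $\nabla f(X)=\frac{\phi'(u)}\sigma\big(-u(R-1)/\sigma,\,1\big)$. This function is bounded and semialgebraic. Its gradient is Lipschitz, because the first and second derivatives of $y/\sqrt{1+x^2}$ are bounded where this ratio lies in $[0,1]$.

In each case (15) holds because one coordinate of $X$ is $R$ or $R-1$, while $\partial_RX$ and $R^{-1}\partial_uX$ are bounded.

It is known that $P(f)$ can be infinite for polynomials in three variables [13]. What matters here is the rate $1/R$ in (14), together with the two critical curves $u=0$ and $u=1$.

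Let $f$ have a ramp, and put

$$A:=\theta M^2,\qquad g:=Af,\qquad Y(y,R):=X(\phi^{-1}(y),R).$$

In (2) we always take $v^k=\nabla g(x^k)$.

**Lemma 7.1.** *Let $N\ge2$ be even, $1\le R\le R'$ and $\beta\ge0$, with $R(\beta+2\kappa R/N)\ge2AM$. Put $w=36R'^2/N$. Let $a\ge0$ and $y,y'\in[0,1]$ satisfy*

$$y'-y=a-w,\qquad y-y'\le\min\{y',1-y\}.\tag{16}$$

*Then one can go from $Y(y,R)$ to $Y(y',R')$ in $N$ steps, each of which satisfies (1) with error $2Aa/N$ and (2) with error $\beta$.*

*Proof.* Move the second argument of $X$ from $R$ to $2R'$ in $N/2$ equal steps, and then to $R'$ in $N/2$ equal steps. Each increment has absolute value in $[2R'/N,4R'/N]$. At the same time, move the first argument $u$ as follows.

If $y'\ge y$, use equal increments of $u$. The maximum of a nonnegative concave function on an interval is at most twice its mean. So $g$ increases by at most $2A(a-w)/N$ at each step.

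If $y'<y$, use equal increments of $\phi(u)$. Then $g$ changes by exactly $A(a-w)/N$ at each step. By (13) and (16), $\phi'\ge y-y'$ along the way.

In both cases $u$ changes by at most $1/N$ at each step. By (15), each step has length $d\in[2R/N,6MR'/N]$. Thus $\theta d^2\le Aw/N$, which gives (1). By (14), the gradient has norm at most $2AM/R\le\beta+\kappa d$, which gives (2). □

**Theorem 7.1.** *There is $\omega_1=\omega_1(M,\theta,\kappa)<+\infty$ with the following property. If $\{\epsilon_k\}$ and $\{\beta_k\}$ are nonincreasing, tend to zero and satisfy $\omega>\omega_1$, then some run for $g$ has a noncritical accumulation point.*

*Proof.* (i) *Dyadic quantities.* The sequence $\rho_k:=(\beta_k^2+1/k)^{-1/2}$ is nondecreasing and tends to $+\infty$. It satisfies $\rho_k^2\le k$, $\rho_k\beta_k\le1$ and $h_k=\rho_k^2/k^2$. Choose $\Lambda\ge1$ with $\Lambda\min\{1,\kappa\}\ge2AM$, and set

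$$I_j:=\{2^j+1,\dots,2^{j+1}\},\qquad R_j:=\Lambda\rho_{2^{j+1}},\qquad w_j:=\frac{36R_{j+1}^2}{2^j},\qquad m_j:=2^j\epsilon_{2^{j+1}}.$$

We consider only large $j$, so that $R_j\ge1$. For $k=2^{j+1}$,

$$R_j\Big(\beta_k+\frac{2\kappa R_j}{2^j}\Big)\ge\Lambda\min\{1,\kappa\}\Big(\rho_k^2\beta_k^2+\frac{\rho_k^2}k\Big)\ge2AM.\tag{17}$$

Monotonicity gives $h(I_{j+2})\ge\rho_{2^{j+2}}^2/2^{j+4}$ and $\epsilon(I_{j+2})\le2^{j+2}\epsilon_{2^{j+1}}$. Hence

$$w_j\le144\Lambda^2,\qquad w_j\le576\Lambda^2h(I_{j+2}),\qquad\epsilon(I_{j+2})\le4m_j.\tag{18}$$

Put

$$B:=2A(1+144\Lambda^2),\qquad\iota:=\frac1{2304\Lambda^2},\qquad\omega_1:=\Big(1+\frac2\iota\Big)(8B+20A).$$

(ii) *Choice of the levels.* We claim that there are intervals of integers $J=[j_0,j_1]$, with $j_0$ arbitrarily large, and numbers $a_j\ge0$ for $j\in J$, such that

- $2Aa_j\le m_j$ for $j\in J$, and $w_{j_0}\le a_{j_0}$;
- the numbers $y_j:=\sum_{j_0\le i<j}(a_i-w_i)$ lie in $[0,1]$, and $y_{j_1+1}=1$;
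- $y_j-y_{j+1}\le\min\{y_{j+1},1-y_j\}$ for $j\in J$.

If $m_j\ge B$ for infinitely many $j$, take $J=\{j\}$ and $a_j=1+w_j$ for such a $j$.

Otherwise, by (18), every late block $I_j$ has mass at most $4B$. Since $\omega>\omega_1$, Lemma 3.1 gives arbitrarily late windows of weight at most $\iota$ and mass at least $8B+20A$. Remove from such a window its incomplete blocks, of which there are at most two. What remains is $\bigcup_{j\in J'}I_{j+2}$ for a nonempty interval $J'$, and it has mass at least $20A$. By (18),

$$\sum_{j\in J'}w_j\le\frac14,\qquad S:=\sum_{j\in J'}m_j\ge5A.$$

Let $J$ be a subinterval of $J'$ that maximizes $\sum_{j\in J}(m_j/S-2w_j)$. The maximum is at least $1/2$. By maximality, the sums over all initial and final segments of $J$ are nonnegative. Define

$$t:=\frac{1+\sum_{j\in J}w_j}{\sum_{j\in J}m_j/S}\in\Big[1,\frac52\Big],\qquad a_j:=\frac{tm_j}S.$$

Then $2Aa_j\le m_j$ and $y_{j_1+1}=1$. Since $t\ge1$, the sums of $a_j-2w_j$ over initial and final segments of $J$ are also nonnegative. Hence $a_{j_0}\ge2w_{j_0}$ and, for $j\in J$,

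$$y_{j+1}\ge\sum_{j_0\le i\le j}w_i\ge w_j,\qquad1-y_j\ge\sum_{j\le i\le j_1}w_i\ge w_j.$$

As $y_j-y_{j+1}\le w_j$, the claim follows.

(iii) *The cycle.* Since $X(0,1)\ne X(1,1)$ and $\phi'(0)=0$, we can fix $u_0\in(0,1)$ so small that $\bar x:=X(u_0,1)$ satisfies

$$\|\nabla g(\bar x)\|\le\kappa\|\bar x-X(1,1)\|.$$

The point $\bar x$ is not critical, because $X(\cdot,1)$ is Lipschitz and $\phi'(u_0)>0$. By (14), all points $X(0,R)$ and $X(1,R)$ are critical, so (2) holds for every step that ends at one of them.

Start at $X(0,1)$. Whenever the run is at this point at the beginning of a cycle, choose $J$ as in (ii) with $I_{j_0-1}$ still in the future, and stay there until that block begins. Then proceed as follows.

1. During $I_{j_0-1}$, move to $X(0,R_{j_0})$ with $u=0$ and equal increments of $R$. The value of $g$ is constant, and (1) holds because
$$\theta d_k^2\le\frac{4AR_{j_0}^2}{4^{j_0}}\le\frac{Aw_{j_0}}{2^{j_0}}\le\frac{m_{j_0}}{2^{j_0}}\le\epsilon_k.$$

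2. During $I_j$, for $j\in J$, move from $Y(y_j,R_j)$ to $Y(y_{j+1},R_{j+1})$ by Lemma 7.1, with $N=2^j$ and $\beta=\beta_{2^{j+1}}$. Its hypotheses hold by (17) and (ii). For $k\in I_j$, the errors used are $2Aa_j/2^j\le\epsilon_{2^{j+1}}\le\epsilon_k$ and $\beta_{2^{j+1}}\le\beta_k$.

3. Return to $X(1,1)$ with $u=1$, decreasing $R$ by $\min\{\sqrt{\epsilon_k/A},R-1\}$ at step $k$. These steps satisfy (1). Finitely many suffice, since $\omega>0$ implies $\sum\epsilon_k=+\infty$.

4. Move to $\bar x$ and then to $X(0,1)$. By (13) and (15), both steps satisfy (1) without error. The first satisfies (2) by the choice of $u_0$.

Repeating the cycle gives a run that visits $\bar x$ infinitely often. □

**Corollary 7.1.** *Let $\theta,\kappa>0$, and let $\{\epsilon_k\}$ and $\{\beta_k\}$ be nonincreasing and tend to zero. Say that $g$ has property* (C) *if every accumulation point in $\operatorname{dom}g$ of every run is critical. The following are equivalent.*

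(i) *$\omega=0$.*

(ii) (C) *holds, for every $n$, for all proper lower semicontinuous definable functions on $\mathbb R^n$ that are continuous on their domains.*

(iii) (C) *holds for all cubic polynomials on $\mathbb R^4$.*

(iv) (C) *holds for all polynomials on $\mathbb R^3$.*

(v) (C) *holds for all bounded semialgebraic functions on $\mathbb R^2$ with Lipschitz gradient.*

*Proof.* Theorem 6.1 shows that (i) implies (ii), and (ii) contains (iii)–(v).

Suppose that $\omega>0$, and choose $\lambda\in(0,1]$ with $\omega/\lambda^2>\omega_1$. Apply Theorem 7.1, for any function of Example 7.1, to the errors $\epsilon_k/\lambda^2$ and $\beta_k$. If $\{x^k\}$ is the resulting run, then $\{\lambda x^k\}$ is a run for $\lambda^2g(\cdot/\lambda)$ with the same $\theta,\kappa$ and with errors $\epsilon_k$ and $\lambda\beta_k\le\beta_k$. Its accumulation point $\lambda\bar x$ is not critical. The rescaling preserves each of the three classes, so (iii)–(v) all fail. □

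**Remark 7.1.** The algorithm in [5] stops at a critical point or after a null step. The polynomial counterexamples can be arranged so that neither occurs. Carry out the construction with $\kappa/2$ and $\epsilon_k/2$, and replace each waiting period by very short nonzero moves along $u=0$. Then (1) and (2) hold strictly. The critical set of a nonconstant polynomial is nowhere dense, and each iterate enters only two steps. So the iterates can be moved off the critical set by perturbations that tend to zero, preserve both inequalities, and keep all steps nonzero.

The same geometry limits the gradient method itself.

**Proposition 7.1.** *Let $\alpha,c>0$. There are a bounded semialgebraic function on $\mathbb R^2$ with $L$-Lipschitz gradient, $\alpha L\le1/2$, and errors with $\|e^k\|\le c/\sqrt k$, for which the method (6) has a noncritical accumulation point.*

*Proof.* Let $g=\mu f$, with $f$ from Example 7.1(c) and $\mu>0$ so small that $\alpha L\le1/2$. Starting at the origin $X(0,1)$, repeat the following cycle, with $j$ large.

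Wait until $I_{j-1}$ begins. During this block move to $X(0,2^{j/2})$ with equal increments of $R$. During $I_j$ move to $X(1,2^{j/2})$ with equal increments of $u$. Return along $u=1$ to $(0,1)$, and then move to a point $(0,y)$ with $1/2\le y<1$, using steps of length at most $k^{-1/2}$. By (14) and (15), all these steps, and the gradients at their starting points, are $O(k^{-1/2})$. Hence so are the errors $e^k$ defined by (6).

Now take exact gradient steps. They stay on the line $x=0$ and replace $y$ by $y-\alpha\mu\phi'(y)\in[y/2,y)$. So $y$ visits $[1/4,1/2]$ and tends to zero geometrically. Once $y<1/4$ and $y\le k^{-1/2}$, move to the origin, again with an error $O(k^{-1/2})$.

The resulting sequence satisfies $\|e^k\|\le C/\sqrt k$ for some $C$. It accumulates in $\{0\}\times[1/4,1/2]$, where $\nabla g\ne0$. Replacing $g$ by $\lambda^2g(\cdot/\lambda)$ and $x^k$ by $\lambda x^k$ preserves $L$ and multiplies the errors by $\lambda$. Take $\lambda=c/C$. □

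## 8. Conclusions

For definable objectives, the summability assumption in [5, Thm. 5.1] can be replaced by $\epsilon_k\to0$ and smallness of the number $\omega$ in (3). Accumulation points in the domain are then limiting critical points, whether or not the sequence is bounded.

For nonincreasing errors, $\omega=0$ is the exact condition that serves all these objectives at once. It couples the two errors. It reads $k\epsilon_k\to0$ when $\beta_k=O(1/\sqrt k)$, and it reduces to summability when $\sum(k+k^2\beta_k^2)^{-1}<+\infty$.

The sufficiency results do not use monotonicity of the errors, but the necessity proof does. We have not determined the exact condition for irregular error sequences, nor whether a cubic counterexample exists in three variables.
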